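# WHICH TABLES ARE SAFE FOR MEDIAN POLISH?

Claude

*Autonomous unpublished manuscript*

Apply Tukey's median polish, with mid-medians and in exact arithmetic, to an $m\times n$ table of integers. Call the table *safe* if the residuals converge to those of a best additive $L_1$-approximation. For each fixed pair of sufficiently large even numbers $m,n$, we prove that no algorithm decides whether a table is safe, and that no algorithm decides whether its polish stops after finitely many steps. In fact, for every recursively enumerable set $K$ and all large even $m,n$, there is a family of tables $N\mathbf A+\mathbf B$ $(N=1,2,\ldots)$ whose polish stops exactly when $N\in K$, and another which is unsafe exactly when $N\in K$. If $m$ and $n$ are odd, the polish of an integer table always stops. Deciding safety is then PSPACE-complete, the dimensions being part of the input and the entries being written in binary.

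*AMS subject classifications.* Primary 62J05; secondary 03D35, 68Q17.

*Key words and phrases:* Median polish, least absolute value, two-way layout, finite termination, register machine, undecidability.

**1. Introduction.** The median polish of Tukey (1977) subtracts medians from the rows and columns of a table in turn. The hope is to arrive at residuals of the least possible $L_1$-norm. Kemperman (1984, Theorem 6) found all dimensions in which every endproduct of mid-median polish has this property. Up to transposition, these safe pairs are $(2,n)$, $(3,4)$, $(4,4)$, $(4,5)$ and $(4,6)$.

In any other dimension, some tables are polished to an optimum and others are not. It is natural to ask which are which. There is reason to expect a good answer. The norm never increases, the optimality of a matrix of residuals depends only on its signs, and Kemperman's max-flow test settles it quickly.

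We show that for large even dimensions there is no effective answer (Theorem 2). Nor can one decide whether the polish ever comes to rest (Theorem 1). Both results hold with $m$ and $n$ fixed, and for tables whose polish is known to converge. The result on stopping holds even for tables which are optimal from the start, so that the norm is constant throughout. For odd dimensions and integer data both questions are decidable. But when the dimensions vary, safety is PSPACE-complete (Theorem 3), although a best approximation can be computed in polynomial time.

Among earlier work on median polish, Siegel (1983) studied the use of the low median. Fink (1988) studied finite convergence and gave a modification which reaches a best approximation. The usual argument for finite convergence with commensurable data needs the residuals to stay in a fixed lattice, and this fails for the mid-median. We know of no earlier undecidability or hardness result for median polish.

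That suitably designed piecewise affine maps can compute goes back to Moore (1990) and Koiran, Cosnard and Garzon (1994). For a class of monotone maps, Varonka and Watanabe (2025) found cases in which arrival at the fixed point is decidable. Theorem 3 is in the spirit of results of Adler, Papadimitriou and Rubinstein (2014) and Fearnley and Savani (2015) on the simplex method, and of Roughgarden and Wang (2016) on $k$-means.

The special difficulty here is that only the data can be chosen, and that each cell acts on its row and on its column alike. Whatever receives a signal therefore acts back on the sender. After a general embedding in Section 3, we overcome this in three ways. In Sections 4 and 5 the reaction is cancelled by a mirror image of the computation. In Section 6 it is kept out of the medians by two waves which decay at different rates. In Section 7 it is kept out by a uniform drift.

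**2. Stopping and Safety.** The mid-median, written Med, of a finite list is its middle term in increasing order if the length is odd, and the mean of the two middle terms otherwise. A *line* of a matrix is a row or a column.

The *polish* of $\mathbf Z=(z_{ij})$ is the sequence $\mathbf Z^{(0)}=\mathbf Z,\mathbf Z^{(1)},\ldots$ in which $\mathbf Z^{(t)}$ arises from $\mathbf Z^{(t-1)}$ by subtracting the mid-median from each row ($t$ odd) or from each column ($t$ even). It *stops* if it is eventually constant. Equivalently, some $\mathbf Z^{(t)}$ has mid-median $0$ in every line.

A matrix is *optimal* if its norm $\sum|z_{ij}|$ cannot be lowered by subtracting a matrix $(\alpha_i+\beta_j)$. We call $\mathbf Z$ *safe* if its polish converges to an optimal matrix. Convergence will be verified directly for all the tables constructed below.

We use Criterion I of Kemperman (1984, Section 7): *a matrix $\mathbf Z$ is optimal if and only if there is a matrix $(w_{ij})$ with entries in $[-1,1]$ and all line sums zero, such that $w_{ij}=\operatorname{sgn}z_{ij}$ whenever $z_{ij}\ne0$.*

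**3. Networks Inside a Table.** A *network* is a finite simple bipartite graph, whose vertices are called rows and columns, with the following data.

- Each edge $uv$ has *offsets* $a_{vu}=-a_{uv}$.
- Each vertex $v$ has a finite list of *constants*, possibly empty. Let $d_v$ be the number of its neighbours plus the number of its constants.
- Each vertex has an integer *load* $f_v$ with $|f_v|<d_v$.

The network is *even* if every $d_v+f_v$ is even, and *odd* if every $d_v+f_v$ is odd.

Rows are *active* at odd times and columns at even times. Given values $x_v(0)$ on the columns, the *orbit* is defined as follows. A vertex $v$ active at time $t\ge1$ has $d_v$ *items*: its constants, and the numbers $x_u(t-1)+a_{vu}$ for its neighbours $u$. Adjoin $f_v$ copies of $-\infty$ if $f_v\ge0$, and $-f_v$ copies of $+\infty$ otherwise. Then $x_v(t)$ is the mid-median of the resulting list. Thus

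$$
x_v(t)=\begin{cases}\text{the mean of the $k$-th and $(k+1)$-th smallest items},& f_v=d_v-2k;\\ \text{the $k$-th smallest item},& f_v=d_v+1-2k.\end{cases}\tag{3.1}
$$

The vertices will be some of the lines of a matrix $(a_{ij})$. The other lines form the *frame*. If $x$ assigns a number to each vertex, put $x=0$ on the frame and

$$\mathbf Z(x)=(a_{ij}+x_j-x_i).\tag{3.2}$$

LEMMA 1. *Consider an orbit of an even (odd) network with $|x_v(t)|\le X$ throughout. Let $c>0$ bound the absolute values of the offsets and constants, and put $\Omega=2X+c$. Let $D$ bound the number of vertices and all $d_v$, and let $m,n\ge4D$ be even (odd).*

*Then there is an $m\times n$ matrix $(a_{ij})$ such that the polish of $(a_{ij}+x_j(0))$ satisfies $\mathbf Z^{(t)}=\mathbf Z(x)$, where $x$ consists of the most recent values of the orbit at time $t$. (Rows have the value $0$ at time $0$.) Up to sign, each $a_{ij}$ is an offset, a constant, $0$ or $\Omega$.*

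*Proof.* Write $a_{ji}=-a_{ij}$. Polishing a line $v$ of $\mathbf Z(x)$ amounts to replacing $x_v$ by $\operatorname{Med}_u(x_u+a_{vu})$, where $u$ runs through the lines crossing $v$.

Give each edge its offset. Put $a_{ij}=\Omega$ if the row $i$ and the column $j$ are non-adjacent vertices, and $a_{ij}=0$ if both are in the frame. For a vertex $v$ whose line has length $\ell$, the numbers

$$p_v=(\ell-d_v-f_v)/2,\qquad q_v=(\ell-d_v+f_v)/2$$

are integers exceeding $D$. Hence we can choose the $a_{vu}$, for $u$ in the frame, so that the line $v$ consists of its offsets, its constants, $p_v$ cells with $a_{vu}=\Omega$ and $q_v$ cells with $a_{vu}=-\Omega$. The choices for different vertices concern different cells.

In a line of the frame, more than half of the numbers $x_u+a_{vu}$ are zero. So, inductively, the frame keeps the value $0$. At a vertex $v$ all items lie in $[-X-c,X+c]$, whereas $x_u+\Omega\ge X+c$ and $x_u-\Omega\le-X-c$. Since $q_v-p_v=f_v$, the mid-median is given by (3.1). □

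*Remark.* The arrangement of the cells does not depend on the numerical values. Suppose that the offsets, the constants and $\Omega$ are fixed integer multiples of a parameter $N$, and that each $x_v(0)$ is an affine function of $N$ with integer coefficients. Then the table is $N\mathbf A+\mathbf B$ with fixed integer matrices $\mathbf A,\mathbf B$.

Now let $x$ be any assignment with $|x_v|\le X$. For an item $e$ of $v$, evaluated at $x$, let $r_v(e)$ be its value minus $x_v$. An item coming from a neighbour $u$ is also denoted by $u$.

LEMMA 2. (i) *Suppose there are numbers $w_v(e)\in[-1,1]$ such that $w_v(e)=\operatorname{sgn}r_v(e)$ whenever $r_v(e)\neq0$, such that $w_v(u)=-w_u(v)$ on each edge, and such that*

$$\sum\nolimits_e w_v(e)=f_v\quad\text{for every vertex }v.\tag{3.3}$$

*Then $\mathbf Z(x)$ is optimal.*

(ii) *Let $S$ be a set of vertices. Call an item of $v\in S$ external unless it is a neighbour in $S$. Suppose that $r_v(e)\ne0$ for all external items, and that*

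$$\sum_{v\in S}\Big(f_v-\sum_{e\text{ external}}\operatorname{sgn}r_v(e)\Big)>0.\tag{3.4}$$

*Then $\mathbf Z(x)$ is not optimal.*

*Proof.* Since $\Omega>2X$, the cells $\pm\Omega$ keep their signs in $\mathbf Z(x)$.

(i) In the cell of an item $e$ of $v$, let $w_{ij}$ be $w_v(e)$ if $v$ is a row and $-w_v(e)$ if $v$ is a column. In the cells $\pm\Omega$ let $w_{ij}$ be the sign. By (3.3), every line which is a vertex has sum zero.

There remains the $m'\times n'$ block of zeros where frame meets frame, with $m',n'\ge3D$. Let $\rho_i$ and $\gamma_j$ be the sums so far in the rows and columns of the frame. Then $|\rho_i|,|\gamma_j|\le D$. Moreover $\sum\rho_i=\sum\gamma_j=\theta$, where $-\theta$ is the sum of $w$ over the cells in which two vertices meet; so $|\theta|\le D^2$. On the remaining block put

$$w_{ij}=\frac{\theta}{m'n'}-\frac{\rho_i}{n'}-\frac{\gamma_j}{m'}.$$

These numbers are at most $7/9$ in absolute value, and all line sums are now zero. Apply Criterion I.

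(ii) Lower $x$ on $S$ by a small $\varepsilon>0$. The norm decreases by $\varepsilon$ times the left side of (3.4). □

**4. Register Machines and Pulses.** Let $G$ be a finite bipartite directed graph, again with rows and columns as vertices. Opposite arcs are allowed. Put $L(v)=\{u:u\to v\}$ and $U(v)=\{u:v\to u\}$. Some vertices are declared *grounded*. For these we add to both sets a symbol $*$, whose value is always $0$. All the sets $L(v)$ and $U(v)$ must be non-empty. Consider the recursion

$$s_v(t)=\max_{u\in L(v)}s_u(t-1)+\min_{u\in U(v)}s_u(t-1).\tag{4.1}$$

If $s(0)$ vanishes on the rows, then $s_v(t)=0$ whenever $v$ is not active.

With a factor $1/2$ on the right, this is the kind of update which occurs in matrix balancing in the maximum norm (Schulman and Sinclair (2015)), and in coordinate descent on a maximum of affine functions (Voráček and Werner (2024)). Those papers concern convergence. We need the exact orbits.

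LEMMA 3. *Let $K$ be a recursively enumerable set of positive integers. There are a graph $G$, a grounded column $h$, and vectors $\xi,\eta$ with entries $0,\pm1$, supported on disjoint sets of columns, with the following property. For $N\ge1$, the solution of (4.1) with $s(0)=N\xi+\eta$ satisfies $|s_v(t)|\le N+t$, and:*

(a) *if $N\in K$, then $s(t)=0$ for all large $t$, while $s_h(t)$ equals $1$ for exactly one $t$ and $0$ for all others;*

(b) *if $N\notin K$, then $s(t)\ne0$ for infinitely many $t$, while $s_h(t)=0$ for all $t$.*

*Proof.* A register machine has finitely many registers, each holding a nonnegative integer, and finitely many labels. Every label $q$ except the halting label $h$ carries one instruction. It either increments or decrements a register and passes to a label $q'$, or it tests a register and passes to $q_0$ if the content is zero and to $q_1$ otherwise.

Some such machine, started with $N$ in the first register and $0$ in the others, reaches $h$ if and only if $N\in K$; see Minsky (1967). By adding tests and final loops, we may assume that it never decrements an empty register, and that all registers are empty when it reaches $h$.

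*The mirror image.* We describe one half of $G$, using arcs $u\to v$ and symmetric *braces* $u\sim v$. In $G$ each vertex $v$ of this half has a mirror image $\bar v$ of the same kind. An arc stands for the two arcs $u\to v$ and $\bar v\to\bar u$. A brace stands for $u\to\bar v$ and $v\to\bar u$. Reflection reverses all arcs, so (4.1) preserves the relation $s_{\bar v}=-s_v$, which we impose at time $0$. For a grounded vertex $v$ of the first half, (4.1) becomes

$$s_v(t)=\max\{0;\ s_u\ (u\to v)\}-\max\{0;\ s_u\ (u\sim v);\ -s_u\ (v\to u)\},\tag{4.2}$$

with the right side taken at time $t-1$. So a positive value reaches grounded vertices only along outgoing arcs and braces, and a negative value only backwards along arcs.

A *link* between $u$ and $v$ consists of a brace and both arcs $u\to v$, $v\to u$. A positive value arriving along a link enters both maxima in (4.2).

*The construction.* For each register take columns $R,P,F$ and rows $C,J^+,J^-$, with

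$$J^+\to P\to C\to R,\qquad P\to J^-\to F\to J^+,\qquad J^-\sim P.$$

The vertices $C$ are ungrounded and receive no further arcs or braces. Hence

$$s_C(t)=s_P(t-1)+s_R(t-1).$$

All other vertices are grounded. Take a column for each label. Below, dots denote new vertices.

- For an increment or decrement at $q$, add a path $q\to\cdot\to\cdot\to\cdot\to q'$. Add also an arc from $q$ to the vertex $J^+$ or $J^-$, respectively, of the register concerned.
- For a test at $q$, add paths $q\to V\to\cdot\to\cdot\to q_0$ and $q\to W\to W'\to\cdot\to q_1$, with new vertices $V,W,W'$. Link $V$ to $W'$, and link $V$ to the vertex $R$ of the register concerned.

Say that $s(t)$ *represents* a configuration if, in the first half, its label has the value $1$, each $R$ has the content of its register, and everything else is $0$. Let $s(0)$ represent the initial configuration. This defines $\xi$ and $\eta$.

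*One instruction.* Let $s(t)$ represent a configuration with label $q\ne h$. We claim that $s(t+4)$ represents the next one.

In a register which is not concerned, the content $\gamma$ passes from $R$ to $C$ and back, twice. Every vertex $V$ of a test which is not being executed receives the same number in both maxima of (4.2), and remains $0$.

Let $\gamma$ now be the content of the register concerned. Put $\zeta=\max(1,\gamma)-\gamma$, which is $1$ if $\gamma=0$ and $0$ otherwise. The values develop as follows.

| time | increment | decrement $(\gamma\ge1)$ | test |
|---|---|---|---|
| $t+1$ | $J^+=1,\ C=\gamma$ | $J^-=1,\ C=\gamma$ | $V=\zeta,\ W=1,\ C=\gamma$ |
| $t+2$ | $P=1,\ R=\gamma$ | $P=-1,\ F=1,\ R=\gamma$ | $W'=1-\zeta,\ R=\max(\gamma,\zeta)-\zeta=\gamma$ |
| $t+3$ | $C=\gamma+1,\ J^-=0$ | $C=\gamma-1,\ J^+=0$ | $C=\gamma,\ V=0$ |
| $t+4$ | $R=\gamma+1$ | $R=\gamma-1$ | $R=\gamma$ |

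The three zeros at time $t+3$ are exact cancellations. At $J^-$, the value $P=1$ enters both maxima. At $J^+$, the value $F=1$ enters the first maximum and $-P=1$ enters the second. At $V$, both maxima equal $\max(\gamma,1-\zeta)$.

Meanwhile a value $1$ travels along the path to $q'$. In a test, the values $\zeta$ and $1-\zeta$ travel on to $q_0$ and $q_1$. By (4.2) no other vertex receives a non-zero value. This proves the claim, and the bound $N+t$ follows.

If the label $h$ is reached, then $s_h=1$ is the only non-zero value in the first half. As $h$ has no outgoing arc and no brace, $s$ vanishes from the next step on. □

**5. Stopping in Even Dimensions.**

THEOREM 1. *Let $K$ be a recursively enumerable set of positive integers. For all sufficiently large even $m$ and $n$, there are integer $m\times n$ matrices $\mathbf A,\mathbf B$ such that the following holds for every $N\ge1$. The polish of $N\mathbf A+\mathbf B$ converges, all its terms are optimal, and it stops if and only if $N\in K$.*

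*Proof.* Take $G$ from Lemma 3. We first remove opposite arcs. Replace each vertex $v$ by two copies $v^0,v^1$ with the same initial value. Replace an arc $u\to v$ by the arcs $u^i\to v^i$ if $u$ is a row, and by $u^i\to v^{1-i}$ if $u$ is a column $(i=0,1)$. Both copies of $v$ then follow $s_v(t)$.

Make this graph into a network. For an arc $u\to v$ put $a_{uv}=2N$ and $a_{vu}=-2N$. Give each grounded vertex the constants $2N$ and $-2N$. Put $f_v=|U(v)|-|L(v)|$ and $x(0)=s(0)$. The network is even.

Suppose that $|x_u(t-1)|\le N$ for all $u$. Then the items from $L(v)$ are negative and those from $U(v)$ are positive. By (3.1),

$$x_v(t)=\tfrac12\Big(\max_{u\in L(v)}x_u(t-1)+\min_{u\in U(v)}x_u(t-1)\Big),$$

and the bound $N$ persists. Hence $x_v(t)=2^{-t}s_v(t)\to0$.

Lemma 1, with $X=N$, $c=2N$ and $\Omega=4N$, gives a table $N\mathbf A+\mathbf B$ whose polish converges. Each term is optimal by Lemma 2(i), on taking $w_v=1$ on $U(v)$ and $w_v=-1$ on $L(v)$.

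Each $x_v$ can be read off from a cell in which $v$ meets the frame. So the polish stops if and only if the orbit is eventually equal to its limit $0$. By Lemma 3 this happens if and only if $N\in K$. □

COROLLARY 1. *Fix sufficiently large even $m,n$. It is undecidable whether the polish of an integer $m\times n$ table stops. Among those tables for which it does, the number of steps needed has no bound computable from the table. If instead the even dimensions may vary, stopping is undecidable for tables with entries in $\{-5,\ldots,5\}$.*

*Proof.* Take $K$ non-recursive. A computable bound would allow one to decide stopping by running the polish. For the last assertion take $N=1$, so that the entries are at most $\Omega+1=5$ in absolute value. The table is computable from the machine, and halting on the input $1$ is undecidable. □

**6. Safety in Even Dimensions.** The tables of Theorem 1 are all safe. Optimality depends only on signs, so a very small displacement of the limit can destroy it only through cells whose residual would otherwise tend to zero. We shall therefore carry out the computation again, this time with all offsets equal to zero.

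THEOREM 2. *Let $K$ be a recursively enumerable set of positive integers. For all sufficiently large even $m$ and $n$, there are integer $m\times n$ matrices $\mathbf A,\mathbf B$ such that the following holds for every $N\ge1$. The polish of $N\mathbf A+\mathbf B$ converges, and its limit is optimal if and only if $N\notin K$.*

The proof uses two kinds of solutions of

$$u_k(t)=\tfrac12\big(u_{k-1}(t-1)+u_{k+1}(t-1)\big),\qquad(k\in\mathbb Z/32\mathbb Z;\ k\equiv t\bmod2).\tag{6.1}$$

Two steps of (6.1) apply the weights $\frac14,\frac12,\frac14$ on a cycle of length 16. So every solution converges to the mean of its 16 values at any given time.

*The slow wave.* Let $b$ be the solution with $b_k(0)=k$ for even $|k|\le8$, and with $b_{16-k}=b_k$. Its mean is zero, so $b_k(t)\to0$. Put $\lambda_t=2^{-\lfloor t/2\rfloor}$. Then

$$b_{k+1}(t)-b_{k-1}(t)\ \ge\ 2\cos^t(\pi/16)\cos(\pi k/16)\ \ge\ \lambda_t/4,\qquad(|k|\le7;\ k\not\equiv t\bmod 2).\tag{6.2}$$

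Indeed, the first two members both satisfy the averaging recursion and vanish at $k=\pm8$, and the first equals $2$ at $t=0$. This gives the first inequality. The second follows from $\cos^t(\pi/16)\ge2^{-t/2}\ge\lambda_t/\sqrt2$ and $2\cos(7\pi/16)>0.39$.

*The fast waves.* Let $\beta_k=1$ for even $k$ and $\beta_k=2$ for odd $k$, so that $2\lambda_t=\beta_t\lambda_{t-1}$. Then $\lambda_tg_k$ solves (6.1) whenever

$$g_{k-1}+g_{k+1}=\beta_kg_k.\tag{6.3}$$

The solutions of (6.3) run $g_0,\ g_1,\ 2g_1-g_0,\ g_1-g_0,\ -g_0,\ -g_1,\ldots$ and have period 8. Any two consecutive values may be prescribed. If these are integers, so are all the others.

*Proof of Theorem 2.* Take $G$, $h$ and $s$ from Lemma 3. We build an even network with zero offsets. Each vertex $v$ has a *height* $k(v)$ and an integer *level* $g(v)$. Vertices of even height are columns, and the others are rows.

*Gates and wires.* For each vertex of $G$ take a *gate* with the same name, of height $0$ and level $0$. For each $u\in U(v)$ other than $*$, join the gates by a path $u=v_0,v_1,\ldots,v_{10}=v$ through nine new *wire vertices*, with the following data.

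| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| height | 0 | 1 | 2 | 3 | 4 | 5 | 4 | 3 | 2 | 1 | 0 |
| level | 0 | 6 | 13 | 8 | 4 | −3 | −4 | −2 | −1 | 0 | 0 |
| $\varepsilon_i$ | | +1 | +1 | +1 | +1 | +1 | −1 | −1 | −1 | −1 | |
| $\rho_i$ | | 12 | 7 | 3 | −4 | −10 | −1 | 0 | 1 | 1 | |

For each $u\in L(v)$ other than $*$, do the same with the four rows of data negated. In both cases

$$g(v_{i-1})+\rho_i=\beta_i\,g(v_i),\qquad(1\le i\le9).\tag{6.4}$$

*Rings.* To attach a ring of type $(\varepsilon,\rho)$ to a vertex $v$ of height $k$, take a new cycle of 32 vertices whose heights run through $\mathbb Z/32\mathbb Z$. Their levels are the solution of (6.3) with

$$g_k=g(v)+\varepsilon,\qquad g_{k+\varepsilon}=\rho.\tag{6.5}$$

Join $v$ to the ring vertex of height $k+\varepsilon$, which is called a *reference*. Attach a ring of type $(\varepsilon_i,\rho_i)$ to each wire vertex $v_i$. Attach two rings, of types $(1,0)$ and $(-1,0)$, to the gate of each grounded vertex of $G$.

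*The recorder.* For each $k=-8,\ldots,8$, take three new vertices of height $k$ and level $0$. Join any two of these whose heights differ by one. Join the three of height $1$ to the gate $h$. Give each of the six of height $\pm8$ the constant $0$. The network has no other constants.

*Loads.* A gate or wire vertex of height $k$ has neighbours only at heights $k\pm1$. Its load is the number at height $k+1$ minus the number at height $k-1$. The reference of a ring of type $(\varepsilon,\rho)$ has load $-\varepsilon$. The recorder vertices of height $1$ have load $-1$. All other loads are $0$.

*The orbit.* We claim that, for $v$ active at time $t$,

$$x_v(t)=MN\,b_{k(v)}(t)+3N\lambda_t\,g(v)+y_v(t)\tag{6.6}$$

defines an orbit. Here $M=24\Gamma+12$ with $\Gamma=\max|g(v)|$, and the *signals* $y_v(t)$ are as follows.

- At a gate, $y_v(t)=2^{-t}s_v(t/10)$ if $10$ divides $t$, and $y_v(t)=0$ otherwise.
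- At a wire vertex, $y_{v_i}(t)=\frac12y_{v_{i-1}}(t-1)$, starting from $0$ at time $0$.
- On the rings, $y=0$.
- On the recorder, $y$ depends only on the height and starts from $0$. It follows (6.1) for $|k|<8$, with $y_{\pm8}(t)=y_{\pm7}(t-1)$. There is one exception: if $y_h(t_0)>0$, then $y_1(t_0+1)=\frac12y_h(t_0)$.

By Lemma 3 there is exactly one such time $t_0$ if $N\in K$, and there is none otherwise. On the recorder $y\ge0$. Elsewhere

$$|y_v(t)|\le2^{-t}(N+\lfloor t/10\rfloor)\le N\lambda_t.$$

Outside the recorder, the values (6.6) at a given time therefore obey two rules.

(I) For $|k|\le7$, a vertex of height $k+1$ has a larger value than a vertex of height $k-1$. This follows from (6.2) and $M/4>6\Gamma+2$.

(II) Of two vertices with the same height and different levels, the one with the larger level has the larger value.

We now verify (3.1) at each kind of vertex.

A ring vertex other than a reference takes the mean of its two neighbours, in agreement with (6.6). A reference has one more neighbour $v$. By (6.5), (I) and (II), this neighbour is the smallest of the three if $\varepsilon=1$, and the largest if $\varepsilon=-1$. The load discards it, so again the mean of the two ring neighbours is taken.

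At a gate or wire vertex of height $k$, rule (I) and the load select the largest neighbour of height $k-1$ and the smallest of height $k+1$. At $h$ the recorder does not affect this selection, since its values at height $1$ are at least that of the reference of type $(1,0)$.

Consider $v_i$ on a wire as tabulated; the negated wire is symmetric. There are three cases.

- For $i\le4$, the neighbour $v_{i+1}$ competes with the reference at the greater height, and $\rho_i<g(v_{i+1})$.
- For $i=5$, it competes with $v_4$ at the smaller height, and $g(v_4)>g(v_6)$.
- For $i\ge6$, it competes with the reference at the smaller height, and $\rho_i>g(v_{i+1})$.

In each case, by (II), the selected neighbours are $v_{i-1}$ and the reference. By (6.1) and (6.4), their mean is the value (6.6).

At a gate $v$, the first vertex of an outgoing wire has height $1$ and level $6$, or height $-1$ and level $-6$. All other neighbours have level $0$, and there are such neighbours at both heights. So the outgoing wires are never selected, and the choice is made by the signals. An incoming wire from $u$ presents the signal $2^{-9}y_u(t-10)$, or $0$ if $t<10$. A reference presents $0$. The resulting signal is $0$ for $0<t<10$, and otherwise it is

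$$2^{-10}\Big(\max_{u\in L(v)}y_u(t-10)+\min_{u\in U(v)}y_u(t-10)\Big).$$

By (4.1) this equals $y_v(t)$.

A recorder vertex of height $\pm8$ has four items, three of which are equal. It therefore copies the value at height $\pm7$, as does $b$ by its symmetry. A recorder vertex of height other than $1,\pm8$ takes the mean of the values at the adjacent heights.

At height $1$, the fourth and fifth smallest of seven items are averaged. If $y_h(t-1)=0$, then $x_h$ is a smallest item, and again the mean of the values at heights $0$ and $2$ results. If $t-1=t_0$, the recorder signals are still zero, and $x_h$ lies between these two values. It is then averaged with the value at height $2$, which gives the stated exception. This proves (6.6).

*The table.* Since all offsets and constants vanish, the orbit is bounded by the largest initial absolute value, hence by $X=N(8M+3\Gamma+1)$. Lemma 1 with $c=N$, and the Remark after it, give a table $N\mathbf A+\mathbf B$.

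*The limit for $N\notin K$.* The whole orbit tends to $0$, so in the limit all $r_v(e)$ vanish. Define $w$ as follows. At a gate or wire vertex put $w_v(u)=k(u)-k(v)$ for every neighbour $u$, and extend by antisymmetry. At a ring vertex put $+1$ towards the next ring vertex and $-1$ towards the previous one. Put $0$ on the edges inside the recorder and on its constants. Then (3.3) holds, and the limit is optimal.

*The limit for $N\in K$.* From time $t_0+1$ on, the recorder signal, extended by $y_{16-k}=y_k$, is a nonnegative and non-zero solution of (6.1). So the orbit tends to a constant $\kappa>0$ on the recorder and to $0$ elsewhere. Let $S$ be the recorder. Its loads add up to $-3$. It has nine external items, namely three from $h$ and six constants, each with $r_v(e)=-\kappa$. The left side of (3.4) is thus $-3+9=6$, and the limit is not optimal. □

Taking $K$ non-recursive gives the following.

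COROLLARY 2. *Fix sufficiently large even $m,n$. It is undecidable whether an integer $m\times n$ table is safe, even among tables whose polish is known to converge.*

**7. Safety in Odd Dimensions.** When $m$ and $n$ are odd every median is unique, and no halving occurs.

THEOREM 3. *The polish of an integer table with odd dimensions always stops. For such tables, with the dimensions part of the input and the entries in binary, deciding safety is PSPACE-complete.*

*Proof.* The first assertion is the familiar lattice argument. The entries remain integers, and each step which changes the matrix lowers the norm by at least $1$. Since the entries are bounded by the initial norm, the polish can be run to its end in polynomial space. Criterion I is then a linear program. So the problem is in PSPACE.

For hardness, consider a directed graph in which each vertex has at least one incoming arc and is labelled min or max. Given bits $p_v(0)$, let $p_v(t)$ be the minimum or maximum, according to the label, of $p_u(t-1)$ over the arcs $u\to v$. Given also a vertex $o$ and a time $T$ in binary, it is PSPACE-hard to decide whether $p_o(T)=1$.

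This is standard. Take the transition circuit of a polynomial space Turing machine which idles after halting. Remove negations by carrying each bit together with its complement (Goldschlager (1977)). Arrange the circuit in layers, feed the outputs back to the inputs, and read the accepting bit after exponentially many rounds.

Subdivide each arc into four, and take the original vertices as columns. Then join the old $o$ to a new one by three disjoint paths of two arcs, and replace $T$ by $4T+2$. The new vertices start at $0$. The graph is now bipartite without opposite arcs, and $T$ is even. The vertex $o$ is a column with no outgoing arc, and its three predecessors always agree.

*The drift.* We define an odd network on this graph, specifying the loads through (3.1). For $u\to v$ put $a_{vu}=2$. Give each vertex one constant $2$ for each incoming arc.

Let $v\ne o$ have $i$ incoming and $l$ outgoing arcs. It takes its $(l+1)$-th smallest item if it is labelled min, and its $(l+i)$-th smallest if it is labelled max. The vertex $o$ will receive two more neighbours, and it takes its third smallest item. We claim that, whatever the values of those two neighbours,

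$$x_v(t)=\min\{2(t-T)+p_v(t),\ 2\}\tag{7.1}$$

for all $t$, provided this holds at $t=0$.

By induction, the item from a predecessor $u$ is $\min\{2(t-T)+p_u(t-1),4\}$. An item from a successor is at most $\min\{2(t-T)-3,0\}$. So for $v\ne o$ the successors supply the $l$ smallest items, and (7.1) follows. At $o$, the smaller of $2$ and the common item of the predecessors occurs at least three times, and at most two items lie below it. So (7.1) holds there too.

Take a second copy of this network, started with all bits $0$. Negate its offsets, constants, loads and initial values. Its output vertex $\bar o$ has $x_{\bar o}(t)=-\min\{2(t-T),2\}$.

*Recording the bit.* Add rows $P_1,P_2$ and a column $Q$, all with load $0$, and put $x_Q(0)=0$. Join each $P_i$ to $o$, $\bar o$ and $Q$, with offsets such that its items are $x_o$, $x_{\bar o}+1$ and $x_Q$. Give $Q$ the constant $0$. Since $P_1$ and $P_2$ agree,

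$$x_Q(t+2)=\operatorname{Med}\{x_o(t),\ x_{\bar o}(t)+1,\ x_Q(t)\},\qquad(t\text{ even}).$$

For $t<T$ the first entry is negative and the second is positive, so $x_Q$ stays at $0$. At $t=T$ the median is $p=p_o(T)$. For $t>T$ the first two entries are $2$ and $-1$, so $x_Q$ stays at $p$. The final state is $2$ on the first copy, $-2$ on the second, and $p$ on $S=\{P_1,P_2,Q\}$.

If $p=1$, the left side of (3.4) equals $1$, and the final state is not optimal.

Let $p=0$. Put $w=0$ on the edges $P_iQ$ and on the constant of $Q$. On all other edges $r\ne0$, and we put $w=\operatorname{sgn}r$. Then (3.3) holds on $S$. At a vertex $v\notin S$, the items with $r_v(e)=0$ are exactly its constants. Since $x_v$ is the median of its extended list, their number is at least $|f_v-\sum_e\operatorname{sgn}r_v(e)|$. So $w$ can be chosen on them to satisfy (3.3), and the final state is optimal.

Lemma 1, with $X=2T+2$ and $c=2$, now yields in polynomial time an integer table with odd dimensions which is safe if and only if $p_o(T)=0$. As PSPACE is closed under complement, the theorem follows. □

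*Comments.* Theorems 1 and 2 concern exact arithmetic, and their proofs use halving in both rows and columns. They leave open the case in which exactly one dimension is even. We have not tried to make the dimensions small, and we do not know the least size at which either question becomes undecidable.
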